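# The Price of Separable Regularization for Uniform Metrical Task Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abernethy, Bartlett, Buchbinder and Stanton obtained a competitive ratio of $\ln n+O(\log\log n)$ for the uniform Metrical Task Systems problem by combining entropy regularization with a penalty on the work function. We determine how far this can be improved when the regularizer is a sum of identical smooth, strictly convex terms and each state's penalty is a smooth increasing function of its own excess work. Up to an additive constant, the best ratio is $\ln n+\ln\ln n$ without a penalty, $\ln n+\frac12\ln\ln n$ with entropy and the best penalty, and $\ln n+\ln\ln\ln n$ when both are chosen freely. The last lower bound extends to all smooth monotone rules in which a state's probability is determined by its excess work and the probability of the best state. A short example shows that this restriction cannot be dropped.

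## 1 Introduction

Imagine a household that can buy electricity from any of $n$ suppliers. Prices are announced each morning, and changing supplier costs a flat fee. A natural policy is to track how far each supplier has fallen behind the best one, turn that number into a weight, and choose at random according to the weights. How good can such a policy be?

This is the *metrical task system* (MTS) problem on the uniform metric. Abernethy, Bartlett, Buchbinder and Stanton [1] derive policies of this kind by minimizing a regularizer plus a *Lipschitz penalty*, which removes all probability from a state that has fallen a full switching fee behind. They try two penalties with the entropy regularizer. The better one has competitive ratio $\ln n+O(\log\log n)$. Its leading term is optimal, so any gain from another regularizer or penalty must appear in the second term.

**Prior Work.** Borodin, Linial and Saks [2] introduced MTS and placed the randomized ratio of the uniform metric between the harmonic number $H_n$ and $2H_n$. Irani and Seiden [3] lowered the upper bound to $H_n+O(\sqrt{\log n})$. The proof in [1] gives $\ln n+2\ln\ln n+O(1)$, and retuning it gives $\ln n+\ln\ln n+O(1)$. The primal-dual method of Bansal, Buchbinder and Naor [4] is also nearly optimal on this metric. We know of no published bound with a smaller second term.

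Regularization has since become a standard tool, often through the shifted entropy [5, 6]. It gives ratio $O(\log^2 n)$ on every metric [6, 7], which Bubeck, Coester and Rabani [8] showed to be optimal in the worst case. Closest in spirit to our lower bounds is the work of Epasto, Mahdian, Mirrokni and Zampetakis [9] on how smooth a soft-max function can be. Their bounds hold up to constant factors, whereas we need additive precision.

**Our Contributions.** We call an algorithm *separable* if its regularizer has the form $\sum_i r(p_i)$ and each state's penalty depends only on that state's excess work. Section 2 gives the smoothness and monotonicity conditions. Both algorithms of [1] are separable. Theorems 1 and 2 give matching bounds for three classes.

| Regularizer | Penalty | Best ratio, up to $\pm O(1)$ |
|---|---|---|
| any separable | none | $\ln n+\ln\ln n$ |
| entropy | any | $\ln n+\frac12\ln\ln n$ |
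| any separable | any | $\ln n+\ln\ln\ln n$ |

Thus no such penalty removes the $\log\log n$ term from the entropy approach, and the second penalty of [1] is already optimal up to $O(1)$. A small correction to the entropy shrinks the term exponentially. No separable algorithm makes it bounded.

The last lower bound holds for a larger class, which we call *local* algorithms. It does not hold for all algorithms: Section 3.3 shows that a penalty which also uses the ranks of the states avoids it.

### 1.1 Preliminaries

There are $n$ states at mutual distance 1. After seeing a cost vector $\mathbf c^t\in\mathbb R_+^n$, the algorithm chooses a distribution $\mathbf p^t\in\Delta_n$ and pays $\mathbf p^t\cdot\mathbf c^t+\frac12\|\mathbf p^t-\mathbf p^{t-1}\|_1$. It is *$\rho$-competitive* if its total cost is always at most $\rho\cdot\mathrm{OPT}$ plus a constant independent of the input. Throughout, $L=\ln n$, the number $n$ is sufficiently large, and implied constants are absolute.

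**The Work Function.** The work vector starts at $(0,1,\dots,1)$. A cost vector $\mathbf c$ changes it from $\mathbf W$ to
$$W_i'=\min\Big\{W_i+c_i,\ 1+\min_j(W_j+c_j)\Big\}.$$
The offline optimum is $W_{\min}=\min_iW_i$. The *gap* of state $i$ is $x_i=W_i-W_{\min}\in[0,1]$, and a state of gap 0 is a *leader*. All our algorithms play a distribution $\mathbf p(\mathbf W)$ that depends only on the current gaps. We write $\partial_i$ for $\partial/\partial W_i$.

As in [1], an algorithm is *conservative* if $\partial_ip_j\ge0$ for $j\ne i$, and *reasonable* if $p_i=0$ whenever $x_i=1$. A finite ratio forces reasonableness, because a state of gap 1 can be charged forever without changing $\mathbf W$.

## 2 The Separable Framework

**Definition 1.** A *separable* algorithm has the form
$$\mathbf p(\mathbf W)=\operatorname*{argmin}_{\mathbf p\in\Delta_n}\ \sum_i\big(r(p_i)+p_if(x_i)\big).\tag{1}$$
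Here $r$ is continuous on $[0,1]$ and $C^2$ on $(0,1]$, with $r''>0$. The penalty $f:[0,1]\to\mathbb R\cup\{\infty\}$ is continuous, and is $C^1$ on $[0,1)$ with $f'>0$. Both may depend on $n$, and $0\cdot\infty=0$. The algorithm is *entropic* if $r(q)=q\ln q$, and *unpenalized* if $f(x)=x$.

A learning rate can be absorbed into either $r$ or $f$.

### 2.1 Relationship to Local Algorithms

In (1), a state's probability is determined by its gap and the leader's probability. We express this property through the inverse relation.

**Definition 2.** An algorithm is *local* if there is a $C^1$ function $X(q,\tau)\in[0,1)$, defined for $0<q\le\tau<\frac12$, such that:

1. $X(\tau,\tau)=0$, $\ \partial X/\partial q<0$ and $\partial X/\partial\tau\ge0$.
2. Every distribution $\mathbf p$ with largest entry $\tau<\frac12$ is played when the gaps are $x_i=X(p_i,\tau)$ for $p_i>0$ and $x_i=1$ for $p_i=0$.

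**Lemma 1.** *A separable algorithm with a finite ratio is local, with*
$$X(q,\tau)=f^{-1}\big(f(0)+r'(\tau)-r'(q)\big).$$

*Proof.* If $f(1)=\infty$, then $X$ is well defined and less than 1. If $f(1)<\infty$, reasonableness says that the minimizer at gaps $(0,1,\dots,1)$ is $(1,0,\dots,0)$. Hence $r'(1)+f(0)\le r'(0^+)+f(1)$, and again $X$ is well defined and less than 1. Condition 1 is immediate. The gaps in condition 2 make $r'(p_i)+f(x_i)$ constant on the support of $\mathbf p$. Off the support, either the penalty is infinite or this quantity is no smaller. So $\mathbf p$ is the minimizer. ∎

### 2.2 Bounding Costs using Potentials and Cycles

For upper bounds we use the potential method of [1], stated here for arbitrary cost vectors. Call a continuous function *piecewise smooth* if finitely many closed sets cover its domain and it agrees with a $C^1$ function on each. Conditions on derivatives are imposed on each piece.

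**Lemma 2.** *Let $\mathbf p$ be reasonable and conservative, and let $\mathbf p$ and $\Phi$ be piecewise smooth. Suppose that $\Phi(\mathbf W+z\mathbf 1)=\Phi(\mathbf W)+\rho z$ and that $\partial_i\Phi\ge p_i-\partial_ip_i$ for all $i$. Then $\mathbf p$ is $\rho$-competitive.*

*Proof.* Suppose a cost vector takes $\mathbf W$ to $\mathbf W'$. By reasonableness, the service cost is $\mathbf p(\mathbf W')\cdot(\mathbf W'-\mathbf W)$. Follow the path $\mathbf W(z)=\max\{\mathbf W,\mathbf W'-z\mathbf 1\}$ as $z$ decreases to 0.

While coordinate $i$ is rising, $\mathbf W(z)+z\mathbf 1$ dominates $\mathbf W'$ and agrees with it at $i$. Conservativeness then gives $p_i(\mathbf W(z))\ge p_i(\mathbf W')$. So the service cost is at most $\int\sum_ip_i\,dW_i$. Conservativeness also gives $\frac12\|\partial_i\mathbf p\|_1=-\partial_ip_i$. The whole step therefore costs at most $\Phi(\mathbf W')-\Phi(\mathbf W)$. Finally, $\Phi-\rho W_{\min}$ is a continuous function of the gaps and hence bounded. ∎

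For lower bounds, fix a $\rho$-competitive local algorithm. We use the coordinates $q=e^{-v}$ and $\tau=e^{-s}$, and put
$$U(v,s)=\rho X(e^{-v},e^{-s}),\qquad h=\frac{\partial U}{\partial v}>0,\qquad w=-\frac{\partial U}{\partial s}\ge0 .$$
Thus $U(s,s)=0$ and $0\le U\le\rho$. For comparison, plain exponential weights with learning rate $\rho$ would have $h=w=1$.

**Lemma 3.** *Let $\mathbf p\in\Delta_n$ have a unique largest entry $\tau=e^{-s}<\frac12$. Call the other states of positive probability followers, and let $h_i,w_i$ be the values of $h,w$ at $(-\ln p_i,s)$. Then, summing over followers,*
$$1\ \ge\ \sum_i\frac{p_i}{h_i}\Big(1-\frac{p_iw_i}{h_iD}\Big)+\frac\tau D\sum_i\frac{p_i}{h_i},\qquad\text{where } D=\tau+\sum_i\frac{p_iw_i}{h_i}.\tag{2}$$

*Proof.* The adversary first makes all gaps zero, and then produces the gaps of Definition 2. Differentiating $\rho x_i=U(-\ln p_i,-\ln\tau)$ and using $d\tau=-\sum_i dp_i$ gives
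$$dp_i=\frac{p_i}{h_i}\Big(w_i\frac{d\tau}\tau-\rho\,dx_i\Big),\qquad \frac{d\tau}\tau=\frac\rho D\sum_i\frac{p_i}{h_i}\,dx_i .$$
The linearized equations have a unique solution. By the inverse function theorem, $\mathbf p$ is therefore locally a $C^1$ function of the followers' gaps, with these derivatives.

Now charge a small amount $\xi$ to each follower in turn, then to the leader, and then to the remaining states. The charge to follower $i$ moves probability at least $\rho\xi$ times the $i$th term of the first sum, up to $o(\xi)$. The last two stages together lower every follower's gap by $\xi$ and return the remaining gaps to 1. They change the leader's probability by $\rho\xi$ times the last term of (2), up to $o(\xi)$.

This cycle restores all gaps and increases OPT by $\xi$. It can be repeated indefinitely, so it costs at most $\rho\xi$. Let $\xi\to0$. ∎

Every term in (2) is nonnegative. A group of $m$ followers with the same probability $q$ contributes at least $(m-1)q/h$ to the first sum, since $mqw/h\le D$.

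**Lemma 4.** *If $\ln2<s<v\le L-1$, then $h(v,s)\ge1-3\tau$.*

*Proof.* Use $m=\lfloor(1-\tau)/q\rfloor\le n/e$ followers of probability $q$, and put any remainder on one more state. By (2), $h\ge(m-1)q\ge1-\tau-2q$. ∎

## 3 The Limits of Separable Regularization

### 3.1 Three Algorithms

Our main algorithm keeps the second penalty of [1] and adds a small multiple of the shifted entropy to the regularizer:
$$f(x)=-\ln\big(e^{\lambda(1-x)}-1\big),\qquad r(q)=q\ln q+\beta(q+\gamma)\ln(q+\gamma).$$
The extra curvature slows down a leader whose probability exceeds $\gamma$. It changes the relative weights of states by a factor of at most $(1+1/\gamma)^\beta$. Solving (1) gives the following rule.

> **Algorithm 1**
> 1. Input: $\mathbf W$, and parameters $\lambda,\gamma>0$ and $\beta\in[0,1]$.
> 2. Play the solution of $p_i(p_i+\gamma)^\beta=T\big(e^{\lambda(1-x_i)}-1\big)$, with $T$ chosen so that $\sum_ip_i=1$.

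For $\beta=0$ this is the second algorithm of [1].

**Theorem 1.** *For all large $n$, the uniform metric admits*

- *(a) an unpenalized separable algorithm with ratio at most $\ln n+\ln\ln n+3$;*
- *(b) an entropic separable algorithm with ratio at most $\ln n+\frac12\ln\ln n+3$;*
- *(c) a separable algorithm with ratio at most $\ln n+\ln\ln\ln n+3$.*

*Proof.* Part (a) is the familiar shifted-entropy argument [4, 5, 6], applied to the work vector. Let $\gamma=1/(nL)$, $\lambda=\ln(1+1/\gamma)$ and $r(q)=\lambda^{-1}(q+\gamma)\ln(q+\gamma)$. Then $p_i=\max\{0,Te^{-\lambda x_i}-\gamma\}$ with $T\le1+\gamma$. This rule is reasonable and conservative, and $-\partial_ip_i\le\lambda(p_i+\gamma)$. The value $V=\min_{\mathbf p}\big(\sum_i r(p_i)+\mathbf p\cdot\mathbf W\big)$ satisfies $\partial_iV=p_i$. Lemma 2 with $\Phi=(\lambda+1)V+\lambda\gamma\sum_iW_i$ gives the ratio $\lambda+1+\lambda\gamma n=L+\ln L+2+o(1)$.

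For (b) and (c) we analyze Algorithm 1. It is reasonable, and it is smooth on each region with a fixed leader. Let state 1 be the leader, write $\tau=p_1$, and define
$$b_i=\frac{p_i}{1+\beta p_i/(p_i+\gamma)},\qquad B=\sum_ib_i,\qquad \zeta_i=\frac T{(p_i+\gamma)^{\beta}},\qquad \zeta=\sum_{i\ne1}\zeta_i .$$
Then $p_i/2\le b_i\le p_i$ and $B\le1$. The leader's equation determines $T$ and gives
$$\zeta\le\alpha\tau,\qquad\text{where }\alpha=\frac{n(1+1/\gamma)^\beta}{e^\lambda-1}.$$
Our parameters will satisfy $\alpha\le\frac12$, so $\zeta\le b_1$.

We have $p_if'(x_i)=\lambda(p_i+\zeta_i)$, read as a limit when $x_i=1$. Hence $a_i:=b_if'(x_i)$ lies between $\lambda b_i$ and $\lambda(b_i+\zeta_i)$. Differentiating the defining equations gives
$$dp_i=b_i\,d\ln T-a_i\,dx_i,\qquad d\ln T=\frac1B\sum_{i\ne1}a_i\,dx_i .$$
The optimal value of (1) is $V=\ln T+\beta\gamma\sum_i\ln(p_i+\gamma)$, and $\partial V/\partial x_i=p_if'(x_i)$. We use the potential
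$$\Phi=(1+1/\lambda)V+(\lambda+1+\kappa)W_{\min},$$
with $\kappa$ to be chosen.

First suppose that $W_i$ rises for some $i\ne1$. Then $T$ increases, so no other probability falls. Moreover,
$$p_i-\partial_ip_i\le p_i+a_i\le(\lambda+1)(p_i+\zeta_i)=\partial_i\Phi .$$

Next suppose that $W_1$ rises, and put $A=\sum_{i\ne1}a_i$. Then $A\le\lambda(B-b_1+\zeta)\le\lambda B$. Every other probability changes at rate $a_i-b_iA/B\ge0$, so the algorithm is conservative. Also
$$-\partial_1p_1=\frac{b_1A}B\le\lambda b_1(1-b_1+\zeta),\qquad \partial_1\Phi=(\lambda+1)(\tau-\zeta)+\kappa .$$
Lemma 2 therefore gives the ratio $\lambda+1+\kappa$, provided that always
$$\kappa\ \ge\ \zeta+\lambda\big[\zeta+b_1(1-b_1+\zeta)-\tau\big].$$

For (b), take $\beta=0$ and $e^\lambda=1+n\sqrt L$, so that $\alpha=L^{-1/2}$ and $b_1=\tau$. The bracket is at most $2\alpha\tau-\tau^2\le\alpha^2$. Thus $\kappa=1+o(1)$ suffices, and the ratio is at most $L+\frac12\ln L+2+o(1)$.

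For (c), take $\gamma=1/L$, $\beta=1/\ln(1+L)$ and $e^\lambda=1+2en/\beta$, so that $\alpha=\beta/2$. The bracket is at most
$$\zeta-(\tau-b_1)\le\frac{\beta\tau}2-\frac{\beta\tau^2}{2\tau+\gamma}\le\frac{\beta\gamma}4 .$$
Thus $\kappa=o(1)$ suffices, and the ratio is at most $L+\ln\ln L+2+\ln2+o(1)$. ∎

### 3.2 Matching Lower Bounds

Fix a $\rho$-competitive local algorithm. We may assume $\rho\le L+\ln L$, since otherwise all the lower bounds we claim already hold.

The idea is as follows. Since $U$ is bounded, the algorithm must eventually cut off very small probabilities faster than exponential weights would. This creates extra movement, which has to be offset by moving larger probabilities more slowly. We measure the offset by a function $\theta$ of the leader's probability.

Let $\eta=L^{-4}$. For $\frac1{3L}\le\tau\le\frac18$, define the error terms
$$Z(s)=12\int_\eta^{3\eta}w(-\ln q,s)\,dq,\qquad \varepsilon(s)=5\tau^2+2\tau Z(s),\qquad J(s)=\int_{L-1}^{L-1+3\ln L}w(v,s)\,dv .$$
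Because $w=-\partial U/\partial s$ and $0\le U\le\rho$, integrating over this range of $s$ gives
$$\int Z(s)\,ds\le24\eta\rho .\tag{3}$$

**Lemma 5.** *On this range there is a continuous function $\theta(s)\in[\tau^2,1]$ such that*
$$h+\tau w\ \ge\ 1+\tau+\theta/4-3\varepsilon\qquad\text{for }4\ln L\le v\le L-1,\tag{4}$$
$$\sup_vU(v,s)\ \ge\ U(L-1,s)+\ln(1/\theta)-3-3\varepsilon\ln L-\tau J.\tag{5}$$

*Proof.* Fix $s$, a point $v\in[4\ln L,L-1]$ and a point $v'\ge L-1$. In this proof, primes denote values at $(v',s)$. We build a distribution with four parts:

- a leader of probability $\tau$;
- either no states or $\lfloor n/6\rfloor$ states of probability $e^{-v'}$, with total mass $\mu\le\frac12$;
- at most $n/e$ states of probability $e^{-v}\le\eta$, with total mass $\nu$, chosen so that the remainder $R=1-\tau-\mu-\nu$ lies in $[3\eta,4\eta]$;
- two states that share the remainder.

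These parts use at most $n$ states. If one share of the remainder is drawn uniformly from $[\eta,R-\eta]$, both shares lie in $[\eta,3\eta]$ and have density at most $1/\eta$. Lemma 4 gives $h\ge\frac12$ there. Their expected contribution to $D$ is thus at most $Z$, and we fix a split that contributes at most $Z$. Then
$$D\le\tau+\nu w/h+\mu w'/h'+Z .$$

Each of the two large groups is empty or has at least $1/(3\eta)$ members. Writing $M=\nu/h+\mu/h'$, we get from (2)
$$1\ge(1-3\eta)M+\tau M/D .$$
In particular $(1-3\eta)M\le1$, so $M/D\ge(1-3\eta)M^2/D\ge(1-3\eta)(2M-D)$. With $Q=(1+2\tau-\tau w)/h$, it follows that
$$\nu Q+\mu Q'\le1+4\eta+\tau^2+\tau Z .$$

Set $Q_0=1+\tau+\varepsilon$. Since $\nu+\mu\ge1-\tau-4\eta$, we have $(\nu+\mu)Q_0\ge1-\tau^2-5\eta+\frac34\varepsilon$. Subtracting, and using $\eta=o(\tau^2)$, gives
$$\nu(Q_0-Q)+\mu(Q_0-Q')\ge\tau^2.\tag{6}$$
Define
$$\theta(s)=\min\Big\{1,\ \min_{4\ln L\le v\le L-1}\big(Q_0-Q(v,s)\big)\Big\}.$$
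This function is continuous, and (6) with $\mu=0$ shows that $\theta\ge\tau^2$.

For (4), the bounds $Q\le Q_0-\theta$ and $h\ge\frac12$ give $Q_0h+\tau w\ge1+2\tau+\theta/2$. As $Q_0\ge1$,
$$h+\tau w\ge(1+2\tau+\theta/2)(1-\tau-\varepsilon)\ge1+\tau+\theta/4-3\varepsilon .$$

Inequality (5) is trivial if $\theta=1$. Otherwise, apply (6) with the minimizing $v$ and with $\mu=\lfloor n/6\rfloor e^{-v'}\ge\frac13e^{L-1-v'}$. This gives $Q'\le Q_0+\theta/\mu$, and therefore
$$h'\ge\frac{1+2\tau-\tau w'}{Q_0+\theta/\mu}\ge1-\varepsilon-\tau w'-3\theta e^{v'-L+1}.$$
Integrate over $v'$ from $L-1$ to $L-1+\ln(1/\theta)$, noting that $\ln(1/\theta)\le2s\le3\ln L$. ∎

**Theorem 2.** *On the uniform metric with $n$ states, the competitive ratio is at least*

- *(a) $\ln n+\ln\ln n-O(1)$ for every unpenalized separable algorithm;*
- *(b) $\ln n+\frac12\ln\ln n-O(1)$ for every entropic separable algorithm;*
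- *(c) $\ln n+\ln\ln\ln n-O(1)$ for every local algorithm, and hence for every separable algorithm.*

*Proof.* In (a) and (b) we use the elementary inequality
$$\theta L/6+\ln(1/\theta)\ge\ln(L/6).\tag{7}$$

*(a)* By Lemma 1, $X=r'(\tau)-r'(q)$. So $h$ depends on $v$ alone, $U(v,s)=\int_s^vh$, and $w(v,s)=h(s)$. Choose $s$ to minimize $h$ on $[\ln L,\ln L+1]$. Then $\frac1{3L}\le\tau\le\frac1L$ and $h(s)\le\rho$, so $\varepsilon=O(L^{-2})$.

We bound $\int_1^{L-1}h$ in three parts. The interval $[\ln L,\ln L+1]$ contributes at least $h(s)$. On the rest of $[1,4\ln L]$, Lemma 4 with its second argument tending to $v$ gives $h(v)\ge1-3e^{-v}$. On $[4\ln L,L-1]$ we use (4). Bounding the tail by (5), with $J=3h(s)\ln L$, we obtain
$$\rho\ge\int_1^\infty h\ \ge\ L+(1-\tau L)h(s)+\theta L/6+\ln(1/\theta)-O(1).$$
Now use $\tau L\le1$ and (7).

*(b)* Here $U$ depends only on $v-s$, so $w=h$. Take $\tau=L^{-1/2}$. Then $Z\le36\eta\rho$ and $\varepsilon=O(1/L)$, and (4) gives $h\ge1+\theta/5-3\varepsilon$ on $[4\ln L,L-1]$. Together with Lemma 4 on $(s,4\ln L]$, this yields
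$$U(L-1,s)\ge L-\tfrac12\ln L+\theta L/6-O(1).$$
It follows that $J\le\rho-U(L-1,s)=O(\ln L)$, so $\tau J=o(1)$. Now (5) and (7) give $\rho\ge L+\frac12\ln L-O(1)$.

*(c)* Here we combine all values of $s$ in the interval $I=[\frac12\ln L,\ \ln(L/2)]$. For $s\in I$, put
$$y(s)=\frac14\int_s^{\ln(L/2)}\theta(\sigma)e^\sigma\,d\sigma .$$

Fix $s\in I$ and follow the curve
$$z\mapsto\big(L-1-z,\ \ln(e^s+z)\big),\qquad0\le z\le L/2 .$$
It stays in the range of (4). Along it, the second coordinate grows at rate $\tau$, so $U$ decreases at rate exactly $h+\tau w$. By (3), $\int\varepsilon\,dz\le5L^{-1/2}+48\eta\rho=o(1)$. Writing $s_1=\ln(e^s+L/2)$ and integrating (4), we get
$$U(L-1,s)\ge U(L/2-1,s_1)+L/2+(s_1-s)+y(s)-o(1).$$
Since $e^{-s_1}\le2/L$, Lemma 4 gives $U(L/2-1,s_1)\ge L/2-s_1-4$. Hence
$$U(L-1,s)\ge L-s+y(s)-5.\tag{8}$$
Combining (8) with (5) gives, for every $s\in I$,
$$\rho-L\ \ge\ -\ln\big(\theta(s)e^{s-y(s)}\big)-8-3\varepsilon(s)\ln L-\tau J(s).\tag{9}$$

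We average (9) over $I$. By (3), $\ln L\int_I\varepsilon\,ds=o(1)$. For the last term, we integrate $w$ over $s$ first, and then use the monotonicity of $U$ in $v$ together with (8):
$$\int_I\tau J\,ds\le L^{-1/2}\cdot3\ln L\cdot\big(\rho-U(L-1,\ln(L/2))\big)=O(L^{-1/2}\ln^2L)=o(1).$$

For the main term, $\theta e^{s-y}$ is the derivative of $4e^{-y}$, so its integral over $I$ is at most 4. By Jensen's inequality, the average of $-\ln(\theta e^{s-y})$ is at least $\ln(|I|/4)$. Since $|I|=\frac12\ln L-\ln2$, we conclude that $\rho\ge L+\ln\ln L-11$ for large $n$. ∎

### 3.3 Locality Cannot Be Dropped

The general template of [1] lets a penalty depend on the whole work vector. The following example shows that Theorem 2 does not extend that far. Like the piecewise linear soft-max of [9], it mixes uniform distributions on sublevel sets. Let $N(u)=|\{j:W_j\le u\}|$ and $\lambda=\ln(4n)$, and set
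$$g_i=\int_{W_i}^{W_{\min}+1}\frac{e^{-\lambda u/2}}{\sqrt{N(u)}}\,du,\qquad G=\sum_ig_i=\int_{W_{\min}}^{W_{\min}+1}e^{-\lambda u/2}\sqrt{N(u)}\,du .$$
Entropy with the penalty $-\ln g_i$ gives $p_i=g_i/G$.

**Proposition 1.** *This algorithm is $(\ln(4n)+2)$-competitive on the uniform metric.*

*Proof.* The rule is reasonable and depends only on the gaps. It is smooth for each ordering of the coordinates. Raise the state $i$ with the $k$th smallest work value, and put $E=e^{-\lambda W_i/2}/\sqrt k$. Then $g_i\le2E/\lambda$, the weight $g_i$ falls at rate at most $E$, and no other $g_j$ falls.

For $k\ge2$, the sum $G$ falls at rate $e^{-\lambda W_i/2}(\sqrt k-\sqrt{k-1})\ge E/2$. For $k=1$, it falls at rate $E(1-\sqrt n\,e^{-\lambda/2})=E/2$. So the algorithm is conservative, and
$$p_i-\partial_ip_i\le(1+2/\lambda)E/G\le\partial_i\Phi\qquad\text{for }\Phi=-2(1+2/\lambda)\ln G .$$
Adding $z\mathbf 1$ to $\mathbf W$ increases $\Phi$ by $(\lambda+2)z$, and Lemma 2 applies. ∎

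## 4 Conclusions and Open Problems

We have determined, up to an additive constant, what smooth separable regularization of the work vector can achieve on the uniform metric. The penalty introduced in [1] is strictly useful, and it is optimal in this class both with entropy and with the best regularizer. Entropy itself is not the best separable regularizer. Every algorithm in the class exceeds the optimal ratio by an additive term that grows with $n$.

Two questions remain. A local algorithm lets each state consult one global quantity, while the example in Section 3.3 uses the whole rank profile. Does a bounded number of smooth sums over the states suffice for a bounded second term? Our lower bounds also treat all states alike. Do they persist when each state has its own regularizer and penalty?
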